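# The Exact Cost of Pruning and Quantization in Wireless Federated Learning of Gaussian Multi-Index Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—In wireless federated learning (FL) with model pruning, the server decides which devices train, how wide their sub-models are, and how many bits they exchange. These decisions are usually based on an upper bound for the loss of one algorithm. This paper determines the optimal loss itself, over all protocols, in a nonlinear model. Inputs are Gaussian of dimension $d$, a first layer with a fixed number of neurons is unknown, and the upper layers are known and may differ between devices. The log-likelihood is Lipschitz and the loss grows quadratically away from the optimum. Devices are stateless and process fresh batches of $n$ samples, with $1\ll n\ll d$. We prove that the minimax excess cross-entropy after $T$ rounds is $(1+o(1))\mathcal Vd/(2nT)$, where $\mathcal V$ is the value of a convex program, independent of $d$, in the sub-model widths, downlink rates, uplink rates and fading law. The formula holds from a warm start once $T$ is large enough to improve on it, and from a cold start when $T\to\infty$ first. In this regime pruning causes no error floor, and neither local computation beyond one full-width pass nor knowledge of future channels improves the leading term. A per-round maximum-weight scheduler with explicit weights is optimal.**

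***Index Terms*—Device scheduling, federated learning, Fisher information, model pruning, rate-distortion theory**

## I. Introduction

FL trains a common model on data that remain on edge devices. In a wireless network two resources run short. 1) *Link capacity*: fading limits the bits that a device can download and upload in a round. 2) *Computation*: a weak device cannot evaluate the whole model before the deadline. Pruning addresses both by giving each device a sub-model that fits.

Chen, Yi, Shin and Nallanathan [1] pose the resulting design problem as the minimization of the expected final loss over scheduling, pruning and resource block (RB) allocation. They regard an explicit expression for this loss as out of reach. They therefore optimize a surrogate, the squared age of cached gradients, one round at a time. This leaves three questions. What is the smallest attainable loss? How much does a device with a pruned and quantized model contribute? Is anything lost by scheduling round by round? This paper answers them for Gaussian multi-index networks.

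### A. Related Works

Sub-model training was developed in [2]–[4], among others. The analyses in [5]–[7] concern particular algorithms, and their bounds contain a residual term because gradients are evaluated at a masked model. For independent subnetwork training on quadratics, [6] shows that this residual is real. These works do not determine what the best protocol can achieve with the same resources.

Bounds over all protocols are known in distributed estimation with a limited *uplink* [8]–[11]. The closest work is that of Barnes and Özgür [11], who find the minimax risk of distributed logistic regression up to constant factors. Our lower bound starts from the Fisher-information method of [10], [11]. Exact uplink trade-offs are known for the linear Gaussian CEO problem [12], and [13] studies unequal bandwidth budgets in federated distillation. On the downlink side, [14] shows that learning without any feedback can be exponentially costly. To our knowledge, no earlier result gives the exact joint dependence of the optimal loss of a nonlinear model on sub-model width, downlink rate and uplink rate.

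Several tools come from elsewhere. The smoothed-channel information in (5) appears in the analysis of high-dimensional generalized linear models [15]. Adding a weak Gaussian observation to decorrelate a posterior is an idea of [16], [17]. Bounding a selection bias by mutual information follows [18]. The optimality condition in Lemma 2 is the equivalence theorem of optimal experimental design [19].

### B. Motivations and Contributions

The main difficulty is the downlink. Its message need not be a quantized model. It may be a hash, or any other function of the history. The device may process it arbitrarily, and the server knows what it withheld and could try to cancel the resulting error. A lower bound must cover all these possibilities. Under the assumptions of Sections II and III, we obtain the following.

- **The optimal loss.** We determine the minimax excess loss, including its constant, for heterogeneous devices and fading links (Theorem 1).
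- **The contribution of a device.** One local update supplies the information matrix $J(Q^\downarrow)^{1/2}Q^\uparrow J(Q^\downarrow)^{1/2}$. The width bounds the ranks of $Q^\downarrow$ and $Q^\uparrow$, and the two link rates bound $\det(I-Q^\downarrow)$ and $\det(I-Q^\uparrow)$ from below. No coding or local computation does better (Lemma 3).
- **The optimal design.** One forward and one backward pass per device attain the bound. The long-horizon scheduling problem reduces to a maximum-weight problem in each round (Theorem 2).

The results are asymptotic and assume a correctly specified model. They do not cover a growing number of neurons or repeated passes over the same samples. The optimal scheme uses random codebooks of exponential size.

### C. Organizations

Section II gives the model and Section III the optimal loss. Section IV describes the optimal scheduler and algorithm. Section V works out special cases, and Section VI concludes. The longer proofs are in the Appendix.

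## II. System Model and Learning Mechanism

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $P_W$ for the projector onto the orthogonal complement of the columns of $W$.

### A. Learning Task

There are $K$ devices and a finite label set $\mathcal Y$. A sample on device $k$ is
$$x\sim\mathcal N(0,I_d),\qquad y\sim p_k(\cdot\mid\Theta^\top x).$$
The matrix $\Theta\in\mathbb R^{d\times r}$ is an unknown first layer with $r$ neurons. The known *head* $p_k$ represents the upper layers, of any depth. Heads may differ, for example when a device recognizes only some classes and merges the others. The parameter set is
$$\Omega=\{\Theta:\|\Theta^\top\Theta-I_r\|\le d^{-1/4}\},$$
which contains a layer with independent $\mathcal N(0,1/d)$ weights with high probability. The excess cross-entropy of a model $W$ is
$$\mathcal L(W,\Theta)=\frac1K\sum_{k=1}^K\mathbb E\,\mathrm{KL}\big(p_k(\cdot\mid\Theta^\top x)\,\big\|\,p_k(\cdot\mid W^\top x)\big).\tag{1}$$

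### B. Communication and Computation Model

There is a finite set of *jobs*. Job $a$ specifies a device $k_a$, a width $m_a\in\{1,\dots,r,\infty\}$, and rates $R_a^\downarrow,R_a^\uparrow>0$. The channel states $h_t$ are i.i.d. on a finite set, independent of the data, and known to all parties when round $t$ begins. State $h$ permits a nonempty family $\mathcal S(h)$ of schedules, each of which is a set of jobs. Deadlines and RB constraints enter through $\mathcal S(h)$. Every device belongs to a feasible schedule with positive probability.

In round $t$ the server chooses a schedule in $\mathcal S(h_t)$. Each scheduled job runs as follows, with its subscript omitted.

1) **Download.** The server sends a message $M$ with at most $2^{R^\downarrow d}$ values. It may depend on everything the server knows.

2) **Local computation.** The device draws $n$ fresh samples $Z=(X,\mathbf y)$, where $X\in\mathbb R^{n\times d}$. If $m<\infty$, it accesses $X$ through one forward product $XC$ and one backward product $X^\top B$. Here $C\in\mathbb R^{d\times m}$ depends on $M$, and $B\in\mathbb R^{n\times m}$ depends on $(M,XC,\mathbf y)$. If $m=\infty$, its computation is unrestricted.

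3) **Upload.** The device returns a message $U$ with at most $2^{R^\uparrow d}$ values.

All maps may depend on the round, the channel states so far, and shared randomness. Devices keep no other state, so any stored part of an earlier download counts towards $R^\downarrow d$. The server's memory and computation are unrestricted.

Training $m$ neurons with $b$ bits per weight for one step is a job of width $m$ and rates about $bm$. Several local steps are covered by $m=\infty$. The gradient caches of [1] can be held at the server.

### C. Problem Formulation

The server, but not the devices, starts with a model $W_0$ within distance $\eta$ of $\Theta$. After $T$ rounds it outputs $W_T$. The problem is to find
$$\mathcal E^*=\inf_{\text{protocols}}\ \sup_{\Theta\in\Omega,\ \|W_0-\Theta\|\le\eta}\mathbb E\,\mathcal L(W_T,\Theta).\tag{2}$$
We fix $r$, the heads, the jobs and the channel law, and let
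$$d\to\infty,\quad n\to\infty,\quad n/d\to0,\quad\eta\to0,\quad\eta^2nT/d\to\infty.\tag{3}$$
The last condition says that training lasts long enough to improve on $W_0$. Constants in $\mathcal O(\cdot)$ depend only on the fixed quantities, and $o_P(1)$ denotes convergence to zero in probability.

## III. Convergence Analysis and Problem Transformation

### A. The Information Region

**Assumption 1.** Each $p_k(y\mid z)$ is positive, and $\ln p_k(y\mid z)$ is $L$-Lipschitz in $z$.

**Assumption 2.** For some $\mu>0$, all large $d$, all $\Theta\in\Omega$ and all $W$, we have $\mathcal L(W,\Theta)\ge\mu\min\{1,\|W-\Theta\|^2\}$.

Assumption 1 holds for a softmax over Lipschitz logits, including ReLU networks. For Assumption 2, it suffices that the logits $f$ of one head satisfy $\|f(z')-f(z)\|\ge c\min\{1,\|z'-z\|\}$ modulo constant vectors, for all $z'$ and all $z$ in a fixed ball. Indeed, with probability bounded away from zero, $\Theta^\top x$ lies in that ball and $\|(W-\Theta)^\top x\|\ge c'\|W-\Theta\|$. Examples are multiclass logistic regression and a ReLU layer followed by a read-out that is injective modulo constants.

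Let $s_k(y,z)=\nabla_z\ln p_k(y\mid z)$, set to zero where it is undefined. With $z\sim\mathcal N(0,I_r)$, put
$$\mathcal I(z)=\frac1K\sum_{k,y}p_k(y\mid z)\,s_k(y,z)s_k(y,z)^\top,\qquad H=\mathbb E\,\mathcal I(z).$$
For $D\succ0$ and $g\sim\mathcal N(0,I_r)$, define the smoothed head and its score by
$$p_k^D(y\mid\zeta)=\mathbb E\,p_k(y\mid\zeta+D^{1/2}g),\qquad s_k^D(y,\zeta)=\nabla_\zeta\ln p_k^D(y\mid\zeta).\tag{4}$$
If $z=\zeta+D^{1/2}g$ and $y\sim p_k(\cdot\mid z)$, then $s_k^D(y,\zeta)=\mathbb E[s_k(y,z)\mid y,\zeta]$. This score is bounded by $L$ and continuous in $(\zeta,D)$. For $0\preceq Q\prec I$, let
$$J_k(Q)=\mathbb E\big[s_k^{I-Q}(y,\zeta)\,s_k^{I-Q}(y,\zeta)^\top\big],\quad\zeta\sim\mathcal N(0,Q),\quad y\sim p_k^{I-Q}(\cdot\mid\zeta).\tag{5}$$
This is the information available to a device that knows the part $\zeta$ of the pre-activation $z$.

The *fidelity matrices* allowed by width $m$ and rate $R$ form the compact set
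$$\mathcal Q(m,R)=\{0\preceq Q\preceq I_r:\ \operatorname{rank}Q\le m,\ \det(I-Q)\ge4^{-R}\}.$$
The information regions of a job and of the network are
$$\mathcal J_a=\big\{J_{k_a}(Q^\downarrow)^{1/2}Q^\uparrow J_{k_a}(Q^\downarrow)^{1/2}:\ Q^\downarrow\in\mathcal Q(m_a,R_a^\downarrow),\ Q^\uparrow\in\mathcal Q(m_a,R_a^\uparrow)\big\},\tag{6}$$
$$\mathcal J=\sum_h\Pr(h)\,\operatorname{conv}\bigcup_{\sigma\in\mathcal S(h)}\ \sum_{a\in\sigma}\mathcal J_a,\tag{7}$$
where sums of sets are Minkowski sums. Finally, let
$$\mathcal V=\min_{J\in\mathcal J,\ J\succ0}\operatorname{tr}(HJ^{-1}).\tag{8}$$

### B. Convergence Analysis

Assumptions 1 and 2 and the regime (3) are in force below. For $\beta\in\mathbb R^{d\times r}$, write $\|\beta\|_W^2=\mathbb E[x^\top\beta\,\mathcal I(W^\top x)\beta^\top x]$.

**Lemma 1.** *Uniformly over $\Theta\in\Omega$, $W$ within $o(1)$ of $\Omega$, $\|\delta\|=o(1)$ and all $\beta$:*

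*(a) $p_k(y\mid(W+\delta)^\top x)-p_k(y\mid W^\top x)=\nabla p_k(y\mid W^\top x)^\top\delta^\top x+o(\|\delta\|)$ in $L^2$.*

*(b) $\mathcal L(\Theta+\delta,\Theta)=\frac12\|\delta\|_\Theta^2+o(\|\delta\|^2)$.*

*(c) $\|\beta\|_{W+\delta}^2=\|\beta\|_W^2+o(\|\beta\|^2)$, and $\|\beta\|_W^2=\|P_W\beta H^{1/2}\|^2+\|(I-P_W)\beta\|_W^2+o(\|\beta\|^2)$.*

*(d) For large $d$, $\mu\|\beta\|^2\le\|\beta\|_W^2\le L^2\|\beta\|^2$. Also $H\succ0$.*

*Proof.* See Appendix A. □

**Lemma 2.** *Problem (8) has a unique minimizer $J_*$. Put $\Lambda=J_*^{-1}HJ_*^{-1}$ and $\psi_a=\max_{J\in\mathcal J_a}\operatorname{tr}(\Lambda J)$. Then*
$$\sum_h\Pr(h)\max_{\sigma\in\mathcal S(h)}\sum_{a\in\sigma}\psi_a=\operatorname{tr}(\Lambda J_*)=\mathcal V.\tag{9}$$

*Proof.* See Appendix B. □

The next lemma is the core of the lower bound. Let $\gamma$ be the density of a $d\times r$ matrix with independent $\mathcal N(0,1/d)$ entries. For a batch of job $a$, let $\mathbf s\in\mathbb R^{n\times r}$ have rows $s_{k_a}(y_i,\Theta^\top x_i)^\top$. The score of the batch is $S=X^\top\mathbf s$.

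**Lemma 3.** *Let $\Theta$ have a density $\pi\le2\gamma$ supported in $\Omega$. Let the download $M$ of job $a$ depend arbitrarily on $\Theta$ and be independent of $Z$ given $\Theta$. Allow an extra value $M=0$, for which $U$ is constant. Uniformly over these laws and over deterministic device maps, the score $\hat S=\mathbb E[S\mid\Theta,M,U]$ of the upload satisfies*
$$\mathbb E\operatorname{tr}(\Lambda\hat S^\top\hat S)\le nd\,\big(\Pr(M\ne0)\,\psi_a+o(1)\big).$$

*Proof.* See Appendices C and D. □

**Theorem 1.** *Under Assumptions 1 and 2, in the regime (3),*
$$\boxed{\ \mathcal E^*=(1+o(1))\,\frac{\mathcal V\,d}{2nT}.\ }$$
*The lower bound holds even if all channel states are known in advance. Algorithm 1 attains it using only the current state.*

*Proof.* See Appendix E for the lower bound and Section IV-B for the upper bound. □

**Remark 1.** Width $\infty$ and width $r$ give the same set $\mathcal J_a$. Hence no local computation improves on one forward and one backward pass at leading order. With one unconstrained job per round and identical heads, the information would be $H$ and (8) would equal $r$. This is the classical constant for $rd$ parameters.

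**Corollary 1.** *Let $\mathcal E^{\rm cold}$ be the risk (2) when no $W_0$ is given. Under Assumptions 1 and 2, if $n\to\infty$ and $n/d\to0$, then*
$$\lim_{d\to\infty}\limsup_{T\to\infty}\Big|\frac{2nT}{d}\,\mathcal E^{\rm cold}-\mathcal V\Big|=0.$$
*In particular, for all large $d$ there is no error floor, even if every job has width one.*

*Proof.* See Appendix G. □

### C. Problem Transformation

Theorem 1 replaces the search over $T$-round protocols by problem (8), which is convex in an $r\times r$ matrix. By Carathéodory's theorem, $J_*$ is realized by a *rule*. For each $h$, a rule is a finitely supported distribution over schedules and over fidelity pairs $(Q_a^\downarrow,Q_a^\uparrow)$ for their jobs. We call it optimal if the expected sum of the matrices in (6) is $J_*$.

## IV. Optimal Model Pruning and Resource Allocation

### A. Optimal Pruning and Resource Block Allocation

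**Theorem 2.** *Under Assumptions 1 and 2, an optimal rule almost surely selects a schedule that maximizes $\sum_{a\in\sigma}\psi_a$ over $\mathcal S(h_t)$, together with fidelity pairs that attain each $\psi_a$. Moreover,*
$$\psi_a=\max_{Q\in\mathcal Q(m_a,R_a^\downarrow)}\ \sum_{j\le\min(m_a,r)}(\lambda_j-\vartheta)_+ .\tag{10}$$
*Here $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $J_{k_a}(Q)^{1/2}\Lambda J_{k_a}(Q)^{1/2}$, and $\vartheta$ solves $\frac12\sum_{j\le\min(m_a,r)}(\log_2(\lambda_j/\vartheta))_+=R_a^\uparrow$. The sum in (10) is zero if $\lambda_1=0$.*

*Proof.* Under any rule, $\operatorname{tr}(\Lambda\,\cdot)$ of the selected information is at most $\max_\sigma\sum_{a\in\sigma}\psi_a$. For an optimal rule the two sides have equal expectations by (9), so they agree almost surely. For (10), fix $Q^\downarrow=Q$. By von Neumann's trace inequality, the best $Q^\uparrow$ is diagonal in the eigenbasis of $J_{k_a}(Q)^{1/2}\Lambda J_{k_a}(Q)^{1/2}$ and uses its leading eigenvectors. Maximizing $\sum_j\lambda_jq_j$ subject to $\prod_j(1-q_j)\ge4^{-R_a^\uparrow}$ gives $q_j=(1-\vartheta/\lambda_j)_+$. □

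**Remark 2.** When schedules assign devices to distinct RBs, the per-round problem is a maximum-weight bipartite matching, as in [1]. In the present model the optimal edge weights are (10). Tied maximizers must be mixed in the proportions that produce $J_*$. A diagonal $Q^\downarrow$ corresponds to ordinary neuron pruning followed by quantization. A general $Q^\downarrow$ prunes in a rotated basis of the neurons.

### B. Implementation

For $q\in(0,1)$, draw a fresh shared codebook of $\lfloor(1-q)^{-d/2}d^{-3}\rfloor$ independent uniform unit vectors. Let $\mathsf c_q(v)$ be the codeword with the largest inner product with $v$. By symmetry,
$$\mathsf c_q(v)=\alpha\,v/\|v\|+\sqrt{1-\alpha^2}\,e,\tag{11}$$
where $e$ is uniform on the unit sphere of $v^\perp$ and independent of $\alpha$. A spherical cap with threshold $\alpha_0\in(0,1)$ has measure $(1-\alpha_0^2)^{d/2+o(d)}$. Hence $\alpha=\sqrt q+o_P(1)$, as in classical spherical coding [20]. Write $\bar\alpha_q=\mathbb E\alpha$.

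**Algorithm 1.** Fix an optimal rule and put $\rho=\sqrt{n/d}$. In round $t$ let $W=W_{t-1}$. With probability $1-\rho$, draw a schedule and fidelity pairs from the rule, run steps 1–3 for each job, and then run step 4.

1. *Pruning.* Write $Q^\downarrow=\sum_jq_jv_jv_j^\top$ using its positive eigenvalues. Send the indices of $c_j=\mathsf c_{q_j}(Wv_j)$. The sub-model is $C=\sum_j\sqrt{q_j}\,c_jv_j^\top$.
2. *Local computation.* Put $J=J_k(Q^\downarrow)$ and $Q^\uparrow=\sum_jq'_jw_jw_j^\top$. Form $\bar{\mathbf s}$ with rows $s_k^{I-Q^\downarrow}(y_i,C^\top x_i)^\top$. Compute $b_j=X^\top\bar{\mathbf s}J^{-1/2}w_j$.
3. *Upload.* Send the index of $\mathsf c_{q'_j}(b_j)$ and an unbiased random rounding $\ell_j$ of $\min\{\|b_j\|,d^2\}$ to an adjacent integer. The server forms
$$\hat G_a=\sum_j\frac{q'_j\ell_j}{\bar\alpha_{q'_j}}\,\mathsf c_{q'_j}(b_j)\,w_j^\top J^{1/2}.$$
4. *Compensation.* Let $\mathbb E_W\hat G_a$ be the mean of $\hat G_a$ over the batch and codebooks if the true parameter were $W$. Set
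$$g_t=\frac1{(1-\rho)n}\,P_W\sum_a(\hat G_a-\mathbb E_W\hat G_a)\,J_*^{-1}.$$

With the remaining probability $\rho$, run a *probe round*. It uses a single uploaded bit to form $g_t$ in the column span of $W$, as specified in Appendix F. In both cases, $W_t$ is the projection of $W+g_t/t$ onto $\{W':\|W'-W_0\|\le\eta\}$ in the norm $\|\cdot\|_{W_0}$.

If $J$ is singular, $J^{-1/2}$ denotes the pseudo-inverse square root, and we first compress $Q^\uparrow$ to the range of $J$. This does not change (6) and does not increase any eigenvalue of $Q^\uparrow$. The rank and determinant constraints ensure that the widths and rates are respected.

Step 4 takes the place of compensation by historical gradients. The server subtracts what the pruned device would report if the current full model were correct.

**Lemma 4.** *Let $\delta=\Theta-W_{t-1}$. Conditionally on the past, and uniformly in $t$, $\Theta$ and $W_{t-1}$,*
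$$\mathbb Eg_t=\delta+o(\|\delta\|),\qquad\mathbb E\|g_t\|_{W_0}^2\le(\mathcal V+o(1))\,d/n.$$

*Proof.* See Appendix F. □

*Proof of the upper bound in Theorem 1.* Let $e_t=\mathbb E\|W_t-\Theta\|_{W_0}^2$. The projection set is convex and contains $\Theta$. By Lemmas 4 and 1(d), there are $\epsilon=o(1)$ and $v=(\mathcal V+o(1))d/n$ such that
$$e_t\le\Big(1-\frac{2(1-\epsilon)}t\Big)e_{t-1}+\frac v{t^2}.$$
The first coefficient is negative for $t=1$, so $e_1\le v$. It is nonnegative for $t\ge2$, and induction gives $e_t\le v/((1-2\epsilon)t)$. Lemma 1(b)–(d) now yields $\mathbb E\mathcal L(W_T,\Theta)=(\frac12+o(1))e_T$. □

## V. Closed-Form Results

**Corollary 2.** *Let Assumptions 1 and 2 hold.*

*(a) If all heads are equal and $\bar m_a=\min(m_a,r)$, then*
$$\mathcal V\ge r^2\Big/\ \mathbb E_h\max_{\sigma\in\mathcal S(h)}\sum_{a\in\sigma}\bar m_a\big(1-4^{-R_a^\uparrow/\bar m_a}\big).$$

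*(b) If $r=1$, then*
$$\mathcal V=H\Big/\ \mathbb E_h\max_{\sigma\in\mathcal S(h)}\sum_{a\in\sigma}\big(1-4^{-R_a^\uparrow}\big)\,J_{k_a}\big(1-4^{-R_a^\downarrow}\big).$$

*(c) Let $r=1$ and let $p_k$ be nonconstant. Let $\kappa\ge1$ be the least degree for which the Hermite coefficient $\mathbb E[p_k(y\mid z)\mathrm{He}_\kappa(z)]$ is nonzero for some $y$. Then $J_k(q)/q^{\kappa-1}$ has a positive finite limit as $q\to0$.*

*Proof.* (a) Jensen's inequality gives $J_k(Q)\preceq H$. So every $J\in\mathcal J_a$ satisfies $\operatorname{tr}(H^{-1}J)\le\operatorname{tr}Q^\uparrow\le\bar m_a(1-4^{-R_a^\uparrow/\bar m_a})$, the last step by the arithmetic–geometric mean inequality. Combine this with $\operatorname{tr}(HJ_*^{-1})\operatorname{tr}(H^{-1}J_*)\ge r^2$.

(b) Lowering $q$ adds independent noise to the observation $\zeta$, so $J_k(q)$ is nondecreasing. Thus each $\mathcal J_a$ is maximized at the largest fidelities.

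(c) For $u\sim\mathcal N(0,1)$, Mehler's formula gives
$$\partial_\zeta p_k^{1-q}(y\mid\sqrt q\,u)=\sum_{j\ge\kappa}q^{(j-1)/2}\,\mathbb E[p_k(y\mid z)\mathrm{He}_j(z)]\,\frac{\mathrm{He}_{j-1}(u)}{(j-1)!}.$$
After division by $q^{(\kappa-1)/2}$, this converges in $L^4$ to its first term, because $\|\mathrm{He}_j\|_4\le3^{j/2}\|\mathrm{He}_j\|_2$. Also $1/p_k^{1-q}(y\mid\sqrt q\,u)\to1/\mathbb Ep_k(y\mid z)$ in $L^2$. Substitute both limits into (5). □

By (a), with identical heads, pruning cannot reduce the leading-order number of neuron–sample evaluations needed for a target loss. Its benefit is that it uses devices that would otherwise be idle.

Part (b) separates the two links. The uplink factor is the same for every task, and two bits per weight already retain $15/16$ of the information. The downlink factor depends on the task through $\kappa$, the generative exponent of [21]. By (c), a job with both rates equal to a small $R$ supplies information of order $R^\kappa$. When $\kappa\ge2$, dividing a fixed bit budget among ever more devices therefore drives the total information to zero.

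## VI. Conclusion

For Gaussian multi-index networks with stateless devices and fresh batches of size $1\ll n\ll d$, the joint scheduling, pruning and RB allocation problem has an exact asymptotic solution. Width enters through a rank constraint, and each link enters through a determinant constraint. Per-round maximum-weight scheduling is optimal. Growing widths, unknown upper layers and reuse of samples remain open.

## Appendix

### A. Proof of Lemma 1

The density of $z=W^\top x$ is at most a constant times that of $\mathcal N(0,2I)$. For Lipschitz $f$, define
$$\omega_f(z,\epsilon)=\sup_{0<\|u\|\le\epsilon}\frac{|f(z+u)-f(z)-\nabla f(z)^\top u|}{\|u\|}.$$
This function is bounded and tends to zero almost everywhere as $\epsilon\to0$, by Rademacher's theorem. Splitting on $\|\delta^\top x\|\le\|\delta\|^{1/2}$ shows that $\mathbb E\,\omega_f(z,\|\delta^\top x\|)^4=o(1)$. By Cauchy–Schwarz, the linearization error of $f$ is $o(\|\delta\|)$ in $L^2$. Taking $f=p_k(y\mid\cdot)$ proves (a).

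For (b), the divergence in (1) equals $\sum_yp_k(y\mid z)(e^{u_y}-1-u_y)$, where $u_y$ is the increment of $\ln p_k(y\mid\cdot)$. Use $|u_y|\le L\|\delta^\top x\|$, the bound $|e^u-1-u-u^2/2|\le|u|^3e^{|u|}$, and the linearization of $\ln p_k$.

For (c), approximate the bounded function $\mathcal I$ in $L^2(\mathcal N(0,2I))$ by compactly supported continuous functions. This gives $\mathbb E\|\mathcal I((W+\delta)^\top x)-\mathcal I(W^\top x)\|^2=o(1)$, and Cauchy–Schwarz proves the first claim. The second holds because $P_Wx$ is centered and independent of $W^\top x$, and $\mathbb E\mathcal I(W^\top x)\to H$.

The upper bound in (d) follows from $\|s_k\|\le L$. The lower bound follows from Assumption 2, (b) and (c). Taking $\beta=P_W\beta$ gives $H\succ0$. □

### B. Proof of Lemma 2

The set $\mathcal J$ is compact and convex. Suppose it contains no positive definite matrix. Then its elements have a common null vector $u\ne0$.

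For each device $k$, take a feasible job and fidelities $Q^\downarrow=qvv^\top$, $Q^\uparrow=qww^\top$, with small $q>0$ and arbitrary unit vectors $v,w$. Varying $w$ gives $J_k(qvv^\top)u=0$. That is, $\mathbb E[u^\top s_k(y,z)\mid y,\zeta]=0$. Here $\zeta$ is equivalent to $v^\top z$ plus independent Gaussian noise, whose characteristic function does not vanish. Hence
$$\mathbb E\big[u^\top\nabla p_k(y\mid z)\,e^{\mathrm i\tau v^\top z}\big]=0\quad\text{for all }k,y,v,\tau.$$
Fourier uniqueness gives $u^\top\nabla p_k=0$ almost everywhere, which contradicts $H\succ0$.

The objective in (8) is strictly convex and diverges at singular matrices, so $J_*$ exists and is unique. The gradient there is $-\Lambda$. Therefore $J_*$ maximizes $\operatorname{tr}(\Lambda J)$ over $\mathcal J$, which by (7) is (9). □

### C. Proof of Lemma 3

We omit job and device subscripts. The argument applies to any sequence of laws and maps, which gives uniformity.

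We use an auxiliary observation $Y$, independent of $(M,Z)$ given $\Theta$, with $I(\Theta;Y)=o(d)$. We also use a $d\times m$ matrix $O$ with orthonormal columns, determined by $\mathcal F=\sigma(M,Y)$. For finite width, $Y$ is constant and the span of $O$ contains the columns of $C$. For infinite width, we put $m=r$ and construct $Y$ and $O$ in Appendix D. Adding $Y$ to the conditioning does not change $\hat S$.

**Step 1: the downlink.** Put $A=O^\top\Theta$ and $D=\Theta^\top\Theta-A^\top A$. We claim that
$$A^\top A=Q^\downarrow+o_P(1),\qquad D=I-Q^\downarrow+o_P(1)\tag{12}$$
for some random $Q^\downarrow\in\mathcal Q(m,R^\downarrow)$.

For fixed $O$ and $\Theta\sim\gamma$, the ratio $\det D/\det(\Theta^\top\Theta)$ has Wilks' distribution. It is a product of independent $\mathrm{Beta}(\frac{d-m-i+1}2,\frac m2)$ variables, $i=1,\dots,r$ [22, Sec. 8.4]. By the beta moment formula, its moment of order $-(d-m-r)/2$ is $d^{\mathcal O(1)}$.

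Fix $\epsilon>0$. Let $\mathsf E$ be the set of $(\Theta,Y)$ for which some value of $M$ makes this ratio at most $4^{-R^\downarrow-\epsilon}$. Markov's inequality and a union bound over $M$ give $(\gamma\otimes P_Y)(\mathsf E)\le2^{-\epsilon d/2}$ for large $d$. On the other hand,
$$\mathrm{KL}(P_{\Theta,Y}\|\gamma\otimes P_Y)\le I(\Theta;Y)+\ln2=o(d).$$
The inequality $P(\mathsf E)\ln(1/P'(\mathsf E))\le\mathrm{KL}(P\|P')+\ln2$ now gives $\Pr(\mathsf E)=o(1)$. Since $\Theta^\top\Theta=I+o(1)$ and $\operatorname{rank}A\le m$, compactness proves (12).

**Step 2: the usable score.** Define
$$\bar{\mathbf s}=\mathbb E[\mathbf s\mid\Theta,\mathcal F,XO,\mathbf y],\qquad\xi=\mathbf s-\bar{\mathbf s}.$$
The rows of $\bar{\mathbf s}$ are $s^D(y_i,A^\top O^\top x_i)^\top$. Given $(\Theta,\mathcal F)$, they are i.i.d. and bounded. By Chebyshev's inequality, (12) and continuity,
$$\hat J:=\bar{\mathbf s}^\top\bar{\mathbf s}/n=J(Q^\downarrow)+o_P(1).\tag{13}$$

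Let $P$ project onto the orthogonal complement of the columns of $O$ and $\Theta$. Its rank is $d'\ge d-2r$. Put $\mathcal G=\sigma(\Theta,\mathcal F,XO,X\Theta,\mathbf y)$. Given $\mathcal G$, the rows of $XP$ are independent standard Gaussian vectors in the range of $P$. Since $X$ is independent of $(\Theta,\mathcal F)$,
$$\mathbb E\|(I-P)X^\top\mathbf s\|^2+\mathbb E\|(I-P)X^\top\xi\|^2=\mathcal O(n^2)=o(nd).\tag{14}$$

**Step 3: reduction to $m$ Gaussian columns.** We find a $\mathcal G$-measurable $n\times m$ matrix $N$ with orthonormal columns such that $G=PX^\top N$ satisfies
$$\mathbb E\big\|\hat S-\mathbb E[GN^\top\bar{\mathbf s}\mid\Theta,\mathcal F,U]\big\|^2=o(nd).\tag{15}$$

For finite width, choose $N$ as a function of $(M,XO,\mathbf y)$ whose span contains the columns of $B$. Then $U$ is determined by $(\mathcal G,G)$, and $\mathbb E[PX^\top\mathbf s\mid\mathcal G,G]=GN^\top\mathbf s$. Given $(\Theta,\mathcal F,XO,\mathbf y)$, the matrix $N$ is fixed and the rows of $\xi$ are independent and centered. Hence
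$$\mathbb E\|GN^\top\xi\|^2\le d\,\mathbb E\|N^\top\xi\|^2\le dmL^2=o(nd).$$
Together with (14), this proves (15).

For infinite width, choose $N$ with $NN^\top\bar{\mathbf s}=\bar{\mathbf s}$. Then (15) follows from (14) and the estimate
$$\mathbb E\|\Phi\|^2=o(nd),\qquad\Phi:=\mathbb E[X^\top\xi\mid\Theta,\mathcal F,U],\tag{16}$$
which is proved in Appendix D.

**Step 4: the uplink.** Condition on $\mathcal G$. In a basis of the range of $P$, the matrix $G$ is a standard Gaussian $d'\times m$ matrix. Put $\hat G=\mathbb E[G\mid\mathcal G,U]$ and $\Gamma=\mathbb E[\hat G^\top\hat G\mid\mathcal G]/d'$. The average error covariance of a row is $I-\Gamma$. The Gaussian maximum-entropy bound and concavity of $\log\det$ give
$$-\tfrac{d'}2\log_2\det(I-\Gamma)\le R^\uparrow d.$$

Write $\bar{\mathbf s}=\sqrt n\,N_0\hat J^{1/2}$, where $N_0$ has $r$ orthonormal columns. Put $\Gamma'=N_0^\top N\Gamma N^\top N_0$. Since $N^\top N_0$ is a contraction, $\Gamma'$ has rank at most $m$ and its ordered eigenvalues are at most those of $\Gamma$. So $\Gamma'$ is within $o(1)$ of $\mathcal Q(m,R^\uparrow)$. By (13),
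$$\mathbb E\big[\|\hat GN^\top\bar{\mathbf s}\Lambda^{1/2}\|^2\,\big|\,\mathcal G\big]=nd'\operatorname{tr}(\Lambda\hat J^{1/2}\Gamma'\hat J^{1/2})\le nd\,(\psi+o_P(1)).$$
The trace is bounded, and $\hat S=0$ when $M=0$. Multiply by $\mathbb 1\{M\ne0\}$, take expectations, and apply Jensen's inequality and (15). □

### D. Unrestricted Devices: Proof of (16)

We draw several independent parameters from the device's posterior. Their residual scores turn out to be nearly orthogonal, so one upload of $\mathcal O(d)$ bits cannot serve them all.

**Step 1: choice of $Y$ and $O$.** Let $Y_\tau=\sqrt\tau\,\Theta+G_0$, with $G_0$ an independent standard Gaussian matrix. For a bounded vector observed in this way, two identities hold. The derivative in $\tau$ of the mutual information is half the minimum mean-square error [23]. The derivative of that error is minus the expected squared Frobenius norm of the posterior covariance [24]. We apply both conditionally.

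Put $\bar\Theta_\tau=\mathbb E[\Theta\mid M,Y_\tau]$ and $\bar\Theta'_\tau=\mathbb E[\Theta\mid M,Y_\tau,Z]$. Let $\Sigma_\tau$ be the covariance of the vectorized $\Theta$ given $(M,Y_\tau,Z)$. With $\tau_0=\sqrt{nd}$,
$$\frac12\int_0^{\tau_0}\mathbb E\|\bar\Theta'_\tau-\bar\Theta_\tau\|^2d\tau=I(\Theta;Y_{\tau_0}\mid M)-I(\Theta;Y_{\tau_0}\mid M,Z)=I(Z;Y_{\tau_0}\mid M)\le n\ln|\mathcal Y|.$$
The last step holds because $X$ is independent of $(M,Y_{\tau_0})$. Also,
$$\int_0^{\tau_0}\mathbb E\|\Sigma_\tau\|^2d\tau\le\mathbb E\|\Theta\|^2\le2r.$$
So for some $\tau\le\tau_0$, both integrands are $o(1)$. Fix this $\tau$ and set $Y=Y_\tau$. Then $I(\Theta;Y)\le r\tau_0=o(d)$. Choose $O$ with span containing the columns of $\bar\Theta_\tau$, and put $A_0=O^\top\bar\Theta_\tau$ and $D_0=I-A_0^\top A_0$.

Let $\Theta_1,\Theta_2,\dots$ be independent draws from the law of $\Theta$ given $(\mathcal F,Z)$. Each $(\Theta_j,\mathcal F,Z)$ has the law of $(\Theta,\mathcal F,Z)$. Write $\xi_j$ and $\Phi_j$ for the quantities computed with $\Theta_j$.

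The inner product of $\Theta_j-\bar\Theta'_\tau$ with a bounded, conditionally independent matrix has conditional second moment $\mathcal O(\|\Sigma_\tau\|)$. Since also $\bar\Theta'_\tau=OA_0+o_P(1)$, we obtain
$$O^\top\Theta_j=A_0+o_P(1),\qquad\Theta_1^\top\Theta_2=A_0^\top A_0+o_P(1).$$
By (12), there is $c>0$ with $D_0\succeq cI$ with probability $1-o(1)$. So there is an event $\mathsf G$ of probability $1-o(1)$, determined by $(\mathcal F,\Theta_1,\Theta_2)$, with two properties. On $\mathsf G$ we have $D_0\succeq cI$, and the Gram matrix of $[O,\Theta_1,\Theta_2]$ is within $o(1)$ of the covariance of
$$\big(u,\ A_0^\top u+D_0^{1/2}g_1,\ A_0^\top u+D_0^{1/2}g_2\big).\tag{17}$$
Here $u,g_1,g_2$ are independent standard Gaussian vectors.

**Step 2: the residuals are nearly orthogonal.** We show that
$$\xi_1^\top\xi_2/n=o_P(1).\tag{18}$$
Condition on $\mathcal F$, and let $\nu$ be the conditional law of $\Theta$. Write $p_\Theta(\mathbf y\mid X)$ for the batch likelihood and $p_\nu$ for its $\nu$-average. The law of $(\Theta_1,\Theta_2,X,\mathbf y)$ is
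$$\nu(d\Theta_1)\,\nu(d\Theta_2)\,P_X(dX)\,\frac{p_{\Theta_1}(\mathbf y\mid X)\,p_{\Theta_2}(\mathbf y\mid X)}{p_\nu(\mathbf y\mid X)}.$$
When $D_0\succeq cI$, let $\bar p(\mathbf y\mid X)=\prod_ip^{D_0}(y_i\mid A_0^\top O^\top x_i)$. Since $\mathbb E[\bar p/p_\nu\mid\mathcal F]=1$, we have $1/p_\nu\le n/\bar p$ except with probability $1/n$.

After this replacement the density factors over the samples. Thus, for any entry $(j,l)$, either sign, and $\epsilon,\lambda>0$,
$$\Pr\big(\mathsf G,\ \pm(\xi_1^\top\xi_2)_{jl}>\epsilon n\big)\le\frac1n+ne^{-\lambda\epsilon n}\sup_{\mathsf G}\mathcal M^n,\tag{19}$$
where
$$\mathcal M=\mathbb E\sum_y\frac{p(y\mid z_1)\,p(y\mid z_2)}{p^{D_0}(y\mid A_0^\top u)}\,e^{\pm\lambda\xi_{1,j}\xi_{2,l}}.$$
In this formula $(u,z_1,z_2)$ is Gaussian with the Gram matrix as its covariance, and $\xi_{1,j},\xi_{2,l}$ are entries of the single-sample residuals.

Suppose first that the covariance is exactly that of (17). Then $z_1$ and $z_2$ are independent given $u$. Moreover, $\mathbb E[p(y\mid z_1)\mid u]=p^{D_0}(y\mid A_0^\top u)$ and $\mathbb E[p(y\mid z_1)\xi_{1,j}\mid u]=0$, and likewise for $z_2$. So the weights in $\mathcal M$ form a probability law under which $\xi_{1,j}\xi_{2,l}$ is centered and bounded by $4L^2$. Hence $\mathcal M\le1+16L^4\lambda^2$ whenever $4L^2\lambda\le1$.

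The covariances (17) with $D_0\succeq cI$ form a compact set of nonsingular matrices. Near this set, $\mathcal M$ is continuous in $A_0$ and the covariance. This follows by dominated convergence applied to the Gaussian density, because $s^D$ is continuous and $1/p^{D_0}(y\mid\zeta)=\mathcal O(e^{L\|\zeta\|})$. Therefore $\sup_{\mathsf G}\mathcal M\le1+16L^4\lambda^2+o(1)$. For small fixed $\lambda$, the right side of (19) tends to zero. This proves (18).

**Step 3: one message cannot serve many residuals.** Fix an integer $\ell$ and $\epsilon\in(0,1)$. Let $\tilde\xi_j$ be $\xi_j$ with each entry rounded to a multiple of $\epsilon$. We use the standard bound
$$\Pr(\|X\|_{\rm op}>\sqrt n+\sqrt d+u)\le e^{-u^2/2}.\tag{20}$$
It gives $\mathbb E\|\Phi\|^4=\mathcal O(n^2d^2)$ and $\mathbb E\|X^\top(\xi_j-\tilde\xi_j)\|^2=\mathcal O(\epsilon^2nd)$. By the definition of $\Phi$ and exchangeability,
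$$\mathbb E\|\Phi\|^2=\mathbb E\langle X^\top\xi,\Phi\rangle=\mathbb E\langle X,\bar\Phi\rangle+\mathcal O(\epsilon nd),\qquad\bar\Phi=\frac1\ell\sum_{j=1}^\ell\tilde\xi_j\Phi_j^\top.\tag{21}$$

The matrix $\bar\Phi$ is determined by $\mathcal H=(\mathcal F,\Theta_1,\dots,\Theta_\ell,U,\tilde\xi_1,\dots,\tilde\xi_\ell)$. We have $I(X;\mathcal F)=0$. Conditional independence of the draws gives
$$I(Z;\Theta_1,\dots,\Theta_\ell\mid\mathcal F)\le\ell\,I(Z;\Theta\mid\mathcal F)\le\ell n\ln|\mathcal Y|.$$
The rounded residuals have entropy $\mathcal O(\ell n\ln(2/\epsilon))$. Hence $I(X;\mathcal H)\le R^\uparrow d\ln2+o(d)$.

The divergence of any law from a standard Gaussian is at least half the squared norm of its mean. Therefore
$$\mathbb E\|\mathbb E[X\mid\mathcal H]\|^2\le2I(X;\mathcal H)=\mathcal O(d).$$
Next, expand $\|\bar\Phi\|^2$ and use (18), the boundedness of the residuals, and the fourth moment of $\Phi$:
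$$\mathbb E\|\bar\Phi\|^2\le\frac1\ell\,\mathbb E\big[\|\tilde\xi_1\|^2\|\Phi_1\|^2\big]+\mathbb E\big[\|\tilde\xi_1^\top\tilde\xi_2\|\,\|\Phi_1\|\,\|\Phi_2\|\big]=\mathcal O(n^2d)\Big(\frac1\ell+\epsilon+o(1)\Big).$$
Cauchy–Schwarz in (21) now gives
$$\limsup\frac{\mathbb E\|\Phi\|^2}{nd}=\mathcal O\big(\epsilon+\sqrt{1/\ell+\epsilon}\big),$$
with a constant independent of $\ell$ and $\epsilon$. Letting $\ell\to\infty$ and $\epsilon\to0$ proves (16). □

### E. Proof of the Lower Bound in Theorem 1

Let $\chi:\mathbb R^{d\times r}\to[0,1]$ be an $\mathcal O(d^{1/4})$-Lipschitz cutoff that vanishes outside $\Omega$ and equals one when $\|\Theta^\top\Theta-I\|\le d^{-1/4}/2$. Draw $\Theta$ from $\pi\propto\gamma\chi^2$. For large $d$, we have $\pi\le2\gamma$ and $\mathbb E\|\nabla\ln\pi\|^2=\mathcal O(d^2)$.

Obtain $W_0$ by adding to each entry of $\Theta$ independent noise with the squared-cosine density on $[-\eta/\sqrt{dr},\eta/\sqrt{dr}]$. Then $\|W_0-\Theta\|\le\eta$. The score $\Psi_0$ in $\Theta$ of the joint density of $(\Theta,W_0)$ satisfies $\mathbb E\|\Psi_0\|^2=\mathcal O(d^2/\eta^2)=o(ndT)$.

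If $\|W_T-W_0\|>\sqrt\eta$, replace $W_T$ by $W_0$. For small $\eta$ this lowers the loss, by Assumption 2 and Lemma 1. So we may assume that $\delta=W_T-\Theta$ satisfies $\|\delta\|\le2\sqrt\eta$. Assumption 2 and Lemma 1 then give
$$\|P_\Theta\delta H^{1/2}\|^2\le(2+o(1))\,\mathcal L(W_T,\Theta),\qquad\|\delta\|^2\le\mathcal L(W_T,\Theta)/\mu.\tag{22}$$

Condition on all protocol randomness and on the entire channel sequence. The joint density of $\Theta$, $W_0$ and the uploads is Lipschitz and compactly supported in $\Theta$. Its score is
$$\Psi=\Psi_0+\sum_{t,a}\hat S_{t,a},$$
where $\hat S_{t,a}=0$ for an unscheduled job. Each $\hat S_{t,a}$ is centered given $\Theta$, $W_0$ and the preceding uploads, so the summands are orthogonal.

Apply Lemma 3 to each $(t,a)$, with $M=0$ meaning that the job is not scheduled. The scheduled jobs of round $t$ have total weight at most $\max_{\sigma\in\mathcal S(h_t)}\sum_{a\in\sigma}\psi_a$. Averaging over the conditioning and using (9),
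$$\mathbb E\operatorname{tr}(\Lambda\Psi^\top\Psi)\le ndT(\mathcal V+o(1)).\tag{23}$$
For one batch, $(I-P_\Theta)S$ is a sum of $n$ independent centered terms, each with second moment at most $rL^2$. Hence
$$\mathbb E\|(I-P_\Theta)\Psi\|^2=\mathcal O(nT+d^2/\eta^2)=o(ndT).\tag{24}$$

Integration by parts, as in the van Trees inequality [25], gives $\mathbb E[\delta^\top\Psi]=dI_r$. Therefore
$$d\,\mathcal V=\mathbb E\big\langle\delta H^{1/2},\ \Psi J_*^{-1}H^{1/2}\big\rangle.$$
Split the inner product along $P_\Theta$ and $I-P_\Theta$. Cauchy–Schwarz and (22)–(24) yield
$$d\,\mathcal V\le\sqrt{(2\mathcal V+o(1))\,ndT\ \mathbb E\mathcal L(W_T,\Theta)}.$$
The worst-case risk is at least this Bayes risk, which proves the lower bound. □

### F. Proof of Lemma 4

By (11), the Gram matrix of $W$ and the downloaded codewords converges in probability to a nonsingular matrix. In a training round, $C^\top C$ and $C^\top W$ both converge to $Q^\downarrow$. Gaussian laws with converging nonsingular covariances converge in total variation. So expectations of bounded functions of $(W^\top x,C^\top x)$ converge to those of the pair $(z,\zeta)$ in Section III-A.

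We also use the following consequence of (11).

(∗) Let $\beta=P_W\beta$ be fixed, and let $\beta'$ be its projection onto the complement of the span of $W$ and the downloaded codewords. Then $\mathbb E\|\beta-\beta'\|^2=o(\|\beta\|^2)$. Given the codewords, $\beta'^\top x$ is centered and independent of $W^\top x$ and of all $c_j^\top x$.

**Mean in a training round.** Fix a job and its fidelities. Without truncation of the lengths, (11) gives
$$\mathbb E[\hat G\mid Z,C]=X^\top\bar{\mathbf s}J^{-1/2}Q^\uparrow J^{1/2}.$$
Truncation occurs only if $\|X\|_{\rm op}>d$. Given $X$, the label laws under $\Theta$ and $W$ differ in total variation by at most $L\sqrt n\,\|X\|_{\rm op}\|\delta\|$. By (20), truncation changes $(\mathbb E_\Theta-\mathbb E_W)\hat G$ by $o(\|\delta\|)$.

Let $\bar s$ be the smoothed score of one sample, and put
$$\phi=\sum_y\nabla p(y\mid W^\top x)\,s^{I-Q^\downarrow}(y,C^\top x)^\top.$$
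This matrix is bounded, and its mean given $C$ is $J+o_P(1)$. Lemma 1(a) and Bessel's inequality $\|\mathbb E[xf]\|\le\|f\|_{L^2}$ give
$$(\mathbb E_\Theta-\mathbb E_W)[x\bar s^\top]=\mathbb E[xx^\top\delta\phi]+o(\|\delta\|).$$
Test this against a unit matrix $\beta=P_W\beta$, and replace $\beta$ by $\beta'$ using (∗). The result is $\langle\beta,\delta J\rangle+o(\|\delta\|)$. Consequently,
$$P_W(\mathbb E_\Theta-\mathbb E_W)\hat G=nP_W\delta\,J^{1/2}Q^\uparrow J^{1/2}+o(n\|\delta\|).$$
Averaging over the optimal rule shows that training rounds contribute $P_W\delta+o(\|\delta\|)$ to $\mathbb Eg_t$.

**Second moment in a training round.** Bessel's inequality gives $\|\mathbb E[x\bar s^\top\mid C]\|=\mathcal O(1)$. Thus
$$\mathbb E[\bar{\mathbf s}^\top XX^\top\bar{\mathbf s}]=n\,\mathbb E[\|x\|^2\bar s\bar s^\top]+\mathcal O(n^2)=nd\,(J+o(1)).$$
So $\mathbb E\|b_j\|^2=nd(1+o(1))$, and $\mathbb E\langle b_i,b_j\rangle=o(nd)$ for $i\ne j$. The codebooks are independent and $\bar\alpha_q^2\to q$. Hence
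$$\mathbb E[\hat G^\top\hat G]=nd\,\big(J^{1/2}Q^\uparrow J^{1/2}+o(1)\big).$$
Given the schedule and fidelities, different jobs are independent. Their means under $\Theta$ and under $W$ are $\mathcal O(n)$. By Lemma 1(c), training rounds therefore contribute at most
$$(1+o(1))\,\frac dn\operatorname{tr}(HJ_*^{-1}J_*J_*^{-1})=(\mathcal V+o(1))\,\frac dn$$
to $\mathbb E\|g_t\|_{W_0}^2$.

**Probe rounds.** Fix $q\in(0,1)$ with $1-q\ge4^{-R_a^\downarrow}$ for every job. For a device $k$, a label $y_0$, a vector $v\ne0$ and a phase $\varphi$, define a linear functional on $r\times r$ matrices by
$$f(B)=e^{-\|v\|^2(1-q)/(2q)}\,\mathbb E\big[\cos(v^\top z+\varphi)\,\nabla p_k(y_0\mid z)^\top B^\top z\big].$$
If all these functionals vanish at $B$, Fourier uniqueness gives $\nabla p_k(y\mid z)^\top B^\top z=0$ almost everywhere, for all $k$ and $y$. Then $\|\Theta_0B\|_{\Theta_0}=0$ for any $\Theta_0$ with orthonormal columns, so $B=0$ by Lemma 1(d). We may therefore select $r^2$ functionals $f_i$ that form a basis. Let $B_i$ be the dual basis.

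In a probe round, draw $i$ uniformly. If the device of $f_i$ cannot be scheduled, set $g_t=0$. Otherwise schedule it and send $c=\mathsf c_q(Wv)$. From its first sample, the device returns a random sign $\varsigma$ with conditional mean
$$\mathbb 1\{y=y_0\}\cos\big(\|v\|\,c^\top x/\sqrt q+\varphi\big).$$
This needs only width one. Let $\rho_i$ be the overall probability that probe $i$ is executed in a round, which is of order $\rho$. The server sets
$$g_t=WB_i\,(\varsigma-\mathbb E_W\varsigma)/\rho_i.$$

Write $\delta=WB+P_W\delta$ and apply Lemma 1(a). By (∗), the part $P_W\delta$ contributes $o(\|\delta\|)$ to $(\mathbb E_\Theta-\mathbb E_W)\varsigma$. By (11), the pair $(W^\top x,\|v\|c^\top x/\sqrt q)$ converges to $(z,v^\top z+g')$, where $g'$ is independent Gaussian noise of variance $\|v\|^2(1-q)/q$. Hence
$$(\mathbb E_\Theta-\mathbb E_W)\varsigma=f_i(B)+o(\|\delta\|).$$
Probe rounds thus contribute $WB+o(\|\delta\|)$ to the mean of $g_t$, and $\mathcal O(1/\rho)=o(d/n)$ to its second moment. Adding the two kinds of rounds proves the lemma. □

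### G. Proof of Corollary 1

Take $\eta=1/d$. Withholding $W_0$ cannot lower the risk, so Theorem 1 gives the lower bound.

For the upper bound, fix $d$. A device of width one can report, in one bit, an event $\{y=y_0,\ c^\top x\le u\}$ with publicly fixed $(y_0,c,u)$. By the Cramér–Wold theorem, the probabilities of these events determine each device's data law. By Assumption 2, they then determine $\Theta$. They are continuous in $\Theta$, and $\Omega$ is compact. So finitely many such events separate, with a uniform gap, all pairs in $\Omega$ at distance at least $\eta$.

Spend the first $\lceil\sqrt T\rceil$ rounds estimating these probabilities. Hoeffding's inequality gives an estimate $W_0\in\Omega$ within $\eta$ of $\Theta$, except with probability $\mathcal O_d(e^{-c_d\sqrt T})$ for some $c_d>0$. Run Algorithm 1 for the remaining rounds. Its iterates are bounded, so the failure event contributes $o(1/T)$ to the risk as $T\to\infty$. Theorem 1 applies along every sequence in which $T$ grows sufficiently fast with $d$, which proves the stated double limit. □
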